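# Dimension Times Confidence: The Sample Complexity of Least Squares for Stochastic Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Finite-time guarantees for least squares identification of mean-square stable switched linear systems contain the product $n\log(1/\delta)$, where $n$ is the state dimension and $\delta$ is the failure probability. For stable time-invariant systems this product can be replaced by a sum. We show that under random switching it cannot. If the $q$-th moment is stable, $2\le q\le n$, the worst-case sample complexity of least squares at accuracy $\epsilon$ has order $n\log(1/\delta)/(q\epsilon^2)$ whenever $\delta\le(\epsilon/n)^{Cq}$. The lower bound holds with isotropic Gaussian noise, bounded matrices, and two modes chosen by a fair coin. At high confidence, adding one lag to the regression lowers the sample complexity to order $(\epsilon^{-2}+n/(q\epsilon))\log(1/\delta)$. When the noise covariance is unknown, no estimator does better.

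**Keywords:** Switched linear systems, Identification, Sample complexity, Moment stability, Lower bounds

## 1. INTRODUCTION

A model used to certify a controller must be accurate with very high probability, so the cost of confidence is a basic question in system identification. The first sharp analyses of least squares (LS) for linear systems bound the squared error by a multiple of $n\log(1/\delta)/T$, where $T$ is the trajectory length [2, 3]. The product arises from Markov's inequality applied inside a log-determinant. For stable systems it was later replaced by $n+\log(1/\delta)$ [4].

For randomly switched systems the usual assumption is mean-square stability, which allows the state to explode along rare switching sequences. Musavi and Dullerud [1] analyze LS by conditioning on the switching sequence. They state a bound in terms of the averaged Gramian, and it again contains $n\log(n/\delta)$.

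The product also appears in the bounds for deterministic switching in [5]. For Markov jump systems, [6] obtains the optimal dependence on $n$ and $T$ up to logarithmic factors, which include the confidence terms, and [7] gives almost sure rates. The recent tutorial [8] names the additive form as the expected benchmark for the related class of bilinear systems. The change-of-measure lower bounds of [9] contain $\log(1/\delta)$ with no factor of $n$. To our knowledge, nobody has asked whether the product in [1] is necessary.

This paper shows that it is necessary and finds how much stability removes it. Under stability of the $q$-th moment, the coefficient of $\log(1/\delta)/\epsilon^2$ has order $n/q$. An additive worst-case bound for LS therefore requires a number of stable moments proportional to the dimension. We also determine the minimax sample complexity at high confidence, and LS misses it by a factor of up to order $n$.

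We use several existing ideas. LS is inconsistent for autoregressions with repeated explosive roots [10, 11], and our lower bounds build on the decomposition found there into a trend and a sum of future noises. That effect is reproduced here inside a stable system, at the optimal cost in probability. Lag augmentation comes from econometrics [12, 13]. Our upper bound for ordinary LS is a routine adaptation of [3].

Section 2 states the problem, Section 3 gives the results, and Section 4 describes the hard system. All proofs are in the Appendix.

## 2. PROBLEM STATEMENT

### 2.1. Notation

We write $|\cdot|$ for the Euclidean or spectral norm, and $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$. The letters $c,C$ denote positive constants that may change from line to line. The symbol $\asymp$ means equality up to such constants.

### 2.2. Problem Statement

Consider
$$x_{t+1}=A_{\phi_t}x_t+\eta_t,\qquad x_0=0\in\mathbb R^n,\tag{1}$$
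with modes $\phi_t\in\{1,\dots,L\}$. The noises are i.i.d. $\mathcal N(0,\Sigma)$ with $\frac12I\preceq\Sigma\preceq I$, and are independent of the switching signal. After rescaling, this includes the noise $\mathcal N(0,\sigma^2I)$ of [1]. As in [1], we call a realization of the switching signal an *execution*.

We observe $x_0,\dots,x_{T+1}$ and $\phi_0,\dots,\phi_T$. Let $\mathcal T_l=\{1\le t\le T:\phi_t=l\}$, and let $T_l$ be its size. The LS estimator $\hat A_l$ minimizes
$$\sum_{t\in\mathcal T_l}|x_{t+1}-Ax_t|^2$$
over $A$. The *lag-augmented* estimator $\tilde A_l$ is the $A$-part of a minimizer of
$$\sum_{t\in\mathcal T_l}|x_{t+1}-Ax_t-B_{\phi_{t-1}}x_{t-1}|^2$$
over $A,B_1,\dots,B_L$. Ties are broken arbitrarily.

We ask how large $T$ must be for the error to be at most $\epsilon$ with probability $1-\delta$. In particular, must $T$ grow like $n\log(1/\delta)$?

## 3. ANALYSIS

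Let $\Phi_{t,r}=A_{\phi_{t-1}}\cdots A_{\phi_r}$, with $\Phi_{t,t}=I$. The Gramian along an execution is $\Gamma_t=\sum_{r=1}^t\Phi_{t,r}\Phi_{t,r}^\top$.

**Definition 1:** The system is *$q$-stable* if there are $K<\infty$ and $\rho<1$ such that $\|\Phi_{r+j,r}\|_q\le K\rho^j$ for all $r,j\ge0$ and every initial mode. We set
$$G_q(T)=\max_{1\le t\le T}\|\Gamma_t\|_{q/2},\qquad G_q=\sup_TG_q(T).$$

For Markov switching, $2$-stability is mean-square stability. Every $q$-stable system has $G_q<\infty$. Also $G_2(T)\le\max_{t\le T}\operatorname{tr}\mathbb E\Gamma_t$, so the averaged Gramian controls $G_2$.

The next lemma is the self-normalized inequality [14, Theorem 1], combined with a $1/2$-net of the unit sphere in $\mathbb R^r$.

**Lemma 1:** Let $(\mathcal F_t)$ be a filtration, and let $\psi_t\in\mathbb R^d$ be $\mathcal F_t$-measurable. Let $\zeta_t\in\mathbb R^r$ be $\mathcal F_{t+1}$-measurable, independent of $\mathcal F_t$, and centered Gaussian with covariance at most $I$. Let $\Psi$ and $E$ have rows $\psi_t^\top$ and $\zeta_t^\top$. For each $\lambda>0$, with probability at least $1-\delta$, every $\theta\in\mathbb R^d$ satisfies
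$$|E^\top\Psi\theta|^2\le C\big(|\Psi\theta|^2+\lambda|\theta|^2\big)\Big(r+d\log\big(1+|\Psi|^2/\lambda\big)+\log\frac1\delta\Big).$$

Our upper bounds need no assumption on the law of the switching signal.

**Theorem 1:** Let $2\le q\le n$ and $\delta\in(0,1/2)$, and put
$$\Lambda=n\log\big(nTG_q(T)\big)+\frac nq\log\frac1\delta .$$
There is a constant $C$, depending only on $L$, such that with probability at least $1-\delta$, either $T_l<C\Lambda$ or
$$|\hat A_l-A_l|\le C\sqrt{\frac{\Lambda}{T_l}}
\qquad\text{and}\qquad
|\tilde A_l-A_l|\le C\sqrt{\frac{n+\log(1/\delta)}{T_l}}+\frac{C\Lambda}{T_l}.$$

Only finite-time Gramians enter, so marginally stable systems are covered. If the Gramian is bounded uniformly over executions, as for a stable time-invariant system, one can take $q=n$ and the product disappears. We now show that the factor $n/q$ is sharp in both bounds.

### 3.1. DTMC case

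The following is our main result. It covers every discrete-time Markov chain (DTMC) with $L\ge2$ and positive transition probabilities. It also covers every i.i.d. signal with $0<\mathbb P[\phi_t=1]<1$.

**Theorem 2:** Let the switching signal be a Markov chain whose transition matrix satisfies $p\le P_{i1}\le1-p$ for all $i$, where $p>0$. There are $c,C>0$, depending only on $p$, with the following property. For all $n\ge7$, $2\le q\le n$ and $0<\epsilon\le c$, there is a $q$-stable system with
$$\Sigma=I,\qquad \max_i|A_i|\le4,\qquad G_q\le(n/\epsilon)^7,$$
such that for every $T\ge Cn\epsilon^{-2}\log(n/\epsilon)$,
$$\mathbb P\big[|\hat A_1-A_1|>\epsilon\big]\ge\exp\Big(-\frac{Cq\epsilon^2T}{n}\Big).$$

The system depends on $n$, $q$, $\epsilon$ and the chain, but not on $T$ or $\delta$. Its Gramian is only polynomially large, so the Gramian term in $\Lambda$ does not account for the failure. Neither does a shortage of visits: on the executions used in the proof, mode 1 is active a constant fraction of the time.

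### 3.2. i.i.d. case

Let $\mathcal C$ be the class of $q$-stable two-mode systems (1) with i.i.d. switching such that
$$\mathbb P[\phi_t=1]\ge\tfrac12,\qquad \max_i|A_i|\le4,\qquad G_q\le(n/\epsilon)^7 .$$
An estimator may know the switching law, but not $\Sigma$. In this subsection $n\ge7$, $2\le q\le n$, $0<\epsilon\le c$, and all constants are absolute.

**Theorem 3:** For every estimator $\check A$ and every $T\ge1$,
$$\sup_{\mathcal C}\mathbb P\big[|\check A-A_1|>\epsilon\big]\ge\max\Big\{\tfrac14e^{-5\epsilon^2T},\ \big(\tfrac\epsilon n\big)^{Cn}e^{-Cq\epsilon T/n}\Big\}.$$

Define the *sample complexity* of an estimator as the least $T_0$ such that the supremum above is at most $\delta$ for all $T\ge T_0$.

**Corollary 1:**

(a) If $\log(1/\delta)\ge Cq\log(n/\epsilon)$, the sample complexity of LS has order
$$\frac nq\cdot\frac{\log(1/\delta)}{\epsilon^2}.$$

(b) If $\log(1/\delta)\ge Cn\log(n/\epsilon)$, the smallest sample complexity of any estimator has order
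$$\frac{\log(1/\delta)}{\epsilon^2}+\frac nq\cdot\frac{\log(1/\delta)}{\epsilon},$$
and the lag-augmented estimator attains it.

In the range of (b), LS is thus suboptimal by a factor of order $\min\{n/q,1/\epsilon\}$. The first bound in Theorem 3 uses only $\Sigma=I$. Hence, for $\epsilon\le q/n$, part (b) also holds in the exact noise model of [1]. The second bound uses covariances within $C\epsilon$ of $I$. We do not determine the minimax order when $\Sigma$ is known exactly and $\epsilon>q/n$.

### 3.3. Asymptotic Bound

The same results give the worst-case error exponent of LS, with no restriction on norms or Gramians.

**Corollary 2:** For a chain and parameters as in Theorem 2,
$$\inf_{q\text{-stable systems}}\ \liminf_{T\to\infty}\ -\frac1T\log\mathbb P\big[|\hat A_1-A_1|>\epsilon\big]\asymp\frac{q\epsilon^2}{n},$$
with constants depending only on $p$ and $L$.

## 4. THE HARD SYSTEM

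For $m\ge2$, index the standard basis $e_j$ of $\mathbb R^m$ modulo $m$. Let $d_j=1+\min(j,m-j)$ for $0\le j<m$, extended periodically. Define a weighted cyclic shift by $Re_j=(d_{j+1}/d_j)e_{j+1}$. Then $R^m=I$, $|R^{\pm1}|\le2$, and for all integers $j$,
$$|R^j|\le m,\qquad R^je_0=d_je_j,\qquad e_0^\top R^{-j}=d_j^{-1}e_j^\top,\qquad \sum_{i=0}^{m-1}d_i^{-2}\le3.\tag{2}$$

For Theorem 2, take $m=\lfloor(n-3)/2\rfloor\ge n/4$ and $\alpha=C_0\epsilon$. The constant $C_0\ge1$ is fixed at the end of the proof. Set
$$g=\frac{\alpha^2}m,\qquad \tau=\sqrt{\frac gq},\qquad \gamma=e^{p/(10q)},$$
$$\chi_t=\mathbb 1\{\phi_t=1\},\qquad s_t=\exp\big(\tau(P_{\phi_t1}-\chi_t)-g\big).$$
The state consists of $a,b\in\mathbb R^m$ and $y,u,w\in\mathbb R$. If $n$ is even, we add one coordinate of pure noise. The dynamics are
$$\begin{aligned}
a_{t+1}&=s_tRa_t+\chi_tw_te_0+\eta^a_t, &\qquad w_{t+1}&=\gamma(1-\chi_t)w_t+\eta^w_t,\\
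b_{t+1}&=s_tRb_t+(1-\chi_t)u_te_0+\eta^b_t, & u_{t+1}&=\gamma\chi_tu_t+\eta^u_t,\\
y_{t+1}&=\alpha s_te_0^\top Ra_t+\eta^y_t.
\end{aligned}\tag{3}$$
Every coefficient depends only on $\phi_t$, so (3) has the form (1).

Informally, the system works as follows.

- A slight bias in the switching makes $a$ and $b$ grow at a rate of order $g$. This has probability about $e^{-CqgT}$, and the cost is paid once for all $m$ coordinates.
- An exploding trajectory is a trend plus a sum of future noises. The regression can use $b$ to cancel the trend of $y$. The remainder has bounded variance, and its correlation with the next noise in $a$ is of order $\alpha$. LS fits this correlation.
- The scalars $u$ and $w$ are heavy-tailed recursions of the kind studied in [15]. One early burst of $u$ makes $b$ so large that the cancellation adds almost no noise. One late burst of $w$ puts an outlier in $a$. The outlier stops LS from fitting the correlation through $a$, where a coefficient of order $\alpha^2$ would suffice.

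## APPENDIX

### Proof of Theorem 1

Let $\mu_t=x_t-\eta_{t-1}=A_{\phi_{t-1}}x_{t-1}$. Given the execution, $x_t$ and $\mu_t$ are centered Gaussian with covariance at most $\Gamma_t$. Gaussian moment bounds and Minkowski's inequality give
$$\Big\|\sum_{t=1}^T(|x_t|^2+|\mu_t|^2)\Big\|_{q/2}\le2qnTG_q(T).$$
By Markov's inequality, with probability at least $1-\delta/2$,
$$n\log\Big(1+\sum_{t=1}^T(|x_t|^2+|\mu_t|^2)\Big)\le C\Lambda.\tag{4}$$

The singular values of an $N\times n$ standard Gaussian matrix lie within $\sqrt n+v$ of $\sqrt N$ with probability at least $1-2e^{-v^2/2}$ [16, Corollary 5.35]. We use this fact and Lemma 1 a total of $O(L)$ times, conditionally on the execution, each with failure probability $\delta/(CL)$. We work on the intersection of these events with (4).

*Excitation.* Let $\mathcal J\subseteq\{1,\dots,T\}$ be a set of size $N$ determined by the execution. Let $X_{\mathcal J}$, $M$ and $E^-$ have rows $x_t^\top$, $\mu_t^\top$ and $\eta_{t-1}^\top$ for $t\in\mathcal J$. If $N\ge C\Lambda$, the singular values of $E^-$ lie in $[\sqrt N/2,2\sqrt N]$. Lemma 1 with $\Psi=M$ and $\lambda=1$ then gives, for every unit vector $v$,
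$$|X_{\mathcal J}v|^2\ge|Mv|^2-C\sqrt\Lambda\,(|Mv|+1)+N/4\ge N/8.\tag{5}$$

*Projections.* Let $\Pi_{\mathcal J}$ project onto the column space of $X_{\mathcal J}$. Let $E'$ have either the rows $\eta_t^\top$ or the rows $\eta_{t+1}^\top$, for $t\in\mathcal J$. Then
$$|\Pi_{\mathcal J}E'|^2\le C\Lambda.\tag{6}$$
If $N$ exceeds the threshold for (5), this follows from Lemma 1 with $\lambda=1$, because $|\theta|\le|X_{\mathcal J}\theta|$. Otherwise $|E'|^2\le C\Lambda$ already.

*The two estimators.* Take $\mathcal J=\mathcal T_l$, write $X=X_{\mathcal T_l}$, and let $E$ have rows $\eta_t^\top$. Since $(\hat A_l-A_l)^\top=X^\dagger E$, the first bound follows from (5) and (6).

Let $\Pi$ project onto the span of the lagged regressors. It is block diagonal with blocks $\Pi_{\mathcal J_i}$, where
$$\mathcal J_i=\{t-1:t\in\mathcal T_l,\ t\ge2,\ \phi_{t-1}=i\},$$
and with a zero block for $t=1$. By (6), $|\Pi E|^2$ and $|\Pi E^-|^2$ are at most $C\Lambda$.

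The columns of $M$ lie in the range of $\Pi$, so $(I-\Pi)X=(I-\Pi)E^-$. Eliminating $B_1,\dots,B_L$ from the regression therefore gives
$$(\tilde A_l-A_l)^\top=\big((E^-)^\top(I-\Pi)E^-\big)^{-1}(E^-)^\top(I-\Pi)E.$$
The inverted matrix is at least $(T_l/4-C\Lambda)I\succeq(T_l/8)I$. The other factor has norm at most $|E^\top E^-|+C\Lambda$. Finally, Lemma 1 with $\Psi=E^-$ and $\lambda=T_l$ gives $|E^\top E^-|^2\le CT_l(n+\log(1/\delta))$. ■

### Proof of Theorem 2

We use the system (3). By the choice of the constants in the statement, we may assume
$$\alpha\le p/40,\qquad \alpha^2T\ge C_1n\log T,\tag{7}$$
where $C_1=C_1(p)$ is as large as we need. Until the last line of the proof, the constants $c,C$ do not depend on $C_0$ or $C_1$. From (7),
$$q\tau=\sqrt{qg}\le p/20,\qquad s_t\in[0.9,1.1],\qquad m\le T,\qquad 1/g\le T .$$
It follows from (3) that $|A_i|\le4$.

**Step 1: Stability.** Let $S_{t,r}=s_r\cdots s_{t-1}$ and $\Delta_t=P_{\phi_{t-1}1}-\chi_t$. Shifting the summation index gives
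$$\Big|\log S_{t,r}-\tau\sum_{r<i<t}\Delta_i+g(t-r)\Big|\le\tau.\tag{8}$$
Given the past, $\Delta_i$ is centered and ranges over an interval of length one. Since $q^2\tau^2=qg$, Hoeffding's lemma yields
$$\mathbb E[S_{t,r}^q\mid\phi_0,\dots,\phi_r]^{1/q}\le2e^{-g(t-r)/2}.$$

Let $\mathcal R_i$ be an event that prescribes $\chi$ at $i$ consecutive times. Then
$$\|\gamma^i\mathbb 1_{\mathcal R_i}\|_q\le\gamma^i(1-p)^{(i-1)/q}\le Ce^{-gi/2}.$$
For $j\ge1$, the nonzero blocks of $\Phi_{r+j,r}$ are as follows.

- The diagonal blocks for $a$ and $b$ equal $S_{r+j,r}R^j$.
- The diagonal entries for $u$ and $w$ have the form $\gamma^j\mathbb 1_{\mathcal R_j}$.
- The blocks from $u$ to $b$ and from $w$ to $a$ have norm at most $m\sum_{i<j}\gamma^i\mathbb 1_{\mathcal R_i}S_{r+j,r+i+1}$, where $\mathcal R_i$ concerns the times $r,\dots,r+i-1$.
- The $y$-row has norm at most that of the $a$-rows of $\Phi_{r+j-1,r}$.

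Hence $\|\Phi_{r+j,r}\|_q\le Cm(j+1)e^{-gj/2}$, and the system is $q$-stable. Summing squares gives $G_q\le Cm^2/g^3=Cm^5/\alpha^6\le(n/\epsilon)^7$ for small $\epsilon$.

**Step 2: Change of measure.** Let $k=\lceil200q\log T/p\rceil$, so that $\gamma^k\ge T^{20}$. Let $t_*$ be the largest integer less than $T-1-k$ that is congruent to $T$ modulo $m$. By (7), $k$ and $m$ are small fractions of $T$, and $t_*>k$.

We define a law $\mathbb Q$ by changing only the transitions of the switching signal. At the following $2k+3$ *forced* times, condition the transition on the prescribed value of $\chi_t$:
$$\chi_t=1\quad\text{for }1\le t<k\text{ and for }t\in\{t_*,T-1,T\},$$
$$\chi_t=0\quad\text{for }t=k\text{ and for }T-1-k\le t\le T-2.$$
At the other times in $\{1,\dots,T\}$, called *free*, multiply the transition probability by $1+\beta\Delta_t$. Here $\beta=6\sqrt{qg}/p\le0.3$. The chain rule and (7) give
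$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le\beta^2T+(2k+3)\log(1/p)\le Cq\alpha^2T/n.$$
Every event $\mathcal E$ satisfies $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q[\mathcal E]\log(1/\mathbb P[\mathcal E])-\log2$. Therefore
$$\mathbb Q[\mathcal E]\ge\tfrac12\quad\Longrightarrow\quad\mathbb P[\mathcal E]\ge e^{-Cq\alpha^2T/n}.\tag{9}$$
From now on, probabilities and expectations refer to $\mathbb Q$.

At a free time, the conditional mean of $\tau\Delta_t$ is $(6g/p)P_{\phi_{t-1}1}(1-P_{\phi_{t-1}1})$, which lies in $[3g,Cg]$. At a time forced to $\chi_t=0$, we have $\tau\Delta_t\ge\tau p\ge3g$. Only three times after $k$ are forced to $\chi_t=1$. Thus (8) and Hoeffding's lemma give
$$\mathbb ES_{t,r}^{-4}\le Ce^{-4g(t-r)}\quad(k<r\le t\le T),\qquad \mathbb ES_{T,t_*}\le Ce^{\tau k}\le C\gamma^{k/2}.\tag{10}$$
The second bound uses that fewer than $m$ free times follow $t_*$, and that $mg\le1$.

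At a free time, each value of $\chi_t$ has conditional probability at least $p/2$. Expand
$$u_t=\sum_{j<t}\gamma^j\,\mathbb 1\{\chi_{t-1}=\dots=\chi_{t-j}=1\}\,\eta^u_{t-j-1}.$$
For $t>k$, the $j$-th indicator has mean at most $(1-p/2)^{j-3}$. Also $\gamma(1-p/2)^{1/4}\le e^{-p/20}$. Minkowski's inequality, and the same argument for $w$, give
$$\mathbb Eu_t^4\le C\quad(k<t\le T),\qquad \mathbb Ew_t^4\le C\quad(t\le T-1-k\text{ or }t=T).\tag{11}$$
In contrast, given the execution, $u_k$ and $w_{T-1}$ are centered Gaussian with variance at least $\gamma^{2k-2}$.

**Step 3: Trend and remainder.** For $0\le r<T$, define the inputs to $a$ and $b$ with these two bursts removed:
$$f_r=\eta^a_r+\mathbb 1\{r\ne T-1\}\chi_rw_re_0,\qquad f'_r=\eta^b_r+\mathbb 1\{r\ne k\}(1-\chi_r)u_re_0.$$
Each of $u$ and $w$ is reset whenever it is fed forward. So, given the execution, the $f_r$ are independent and centered, and likewise the $f'_r$. By (11) and the forced values of $\chi$, all their coordinates have fourth moments at most $C$.

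For $k<t\le T$, put
$$\bar a_t=-\sum_{j=1}^{T-t}S_{t+j,t}^{-1}R^{-j}f_{t+j-1},\qquad \bar b_t=-\sum_{j=1}^{T-t}S_{t+j,t}^{-1}R^{-j}f'_{t+j-1}.$$
For $t\le k$, put $\bar a_t=a_t$ and $\bar b_t=b_t$. For $1\le t\le T$, put
$$\bar y_t=\alpha e_0^\top(\bar a_t-f_{t-1})+\eta^y_{t-1},$$
so that $\bar y_t=y_t$ for $t\le k$.

Write $S_t=S_{t,k+1}$, $U=a_{k+1}-\bar a_{k+1}$ and $V=b_{k+1}-\bar b_{k+1}$. For $k<t<T$ we have $\bar a_{t+1}=s_tR\bar a_t+f_t$, and similarly for $\bar b$. Hence, for $k<t\le T$,
$$\begin{aligned}
a_t&=S_tR^{t-k-1}U+\bar a_t+\mathbb 1\{t=T\}w_{T-1}e_0,\\
b_t&=S_tR^{t-k-1}V+\bar b_t,\\
y_t&=\alpha S_te_0^\top R^{t-k-1}U+\bar y_t.
\end{aligned}\tag{12}$$
Let $\bar x_t$ be $x_t$ with $(a,b,y)$ replaced by $(\bar a,\bar b,\bar y)$. Let $e^a,e^y\in\mathbb R^n$ be the unit vectors of the coordinates $e_0^\top a$ and $y$. Then (12) reads
$$x_t=S_to_t+\bar x_t+\mathbb 1\{t=T\}w_{T-1}e^a,\tag{13}$$
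where the random sequence $o_t$ is $m$-periodic.

Conditional independence, Cauchy–Schwarz, (2) and (10) give, for $t>k$,
$$\mathbb E(e_0^\top\bar a_t)^2\le C\sum_{j\ge0}e^{-2gj}d_j^{-2}\le\frac C{\alpha^2},\qquad \mathbb E|\bar a_t|^2+\mathbb E|\bar b_t|^2\le\frac{Cm^3}g\le CT^4 .$$
The same bounds hold for $t\le k$, and for $a_{k+1}$ and $b_{k+1}-u_ke_0$. To see this, expand these vectors in past inputs and use $S_{t,t-j}\le2e^{-gj}$ for $j<t\le k+1$, which holds because $s_r\le e^{-g}$ for $1\le r<k$. Consequently $\mathbb E\bar y_t^2\le C$ for all $1\le t\le T$.

Let $\xi_t=e_1^\top\eta_t^a$ and $\mathcal I=\{t\in\mathcal T_1:k<t<T-1\}$. Then $\mathcal T_1\setminus\mathcal I=\{1,\dots,k-1,T-1,T\}$. Let $\mathcal G_t$ be generated by the execution, all noise variables other than the $\xi_r$, and the $\xi_r$ with $r>t$. Since $R^{-1}e_1=e_0/2$,
$$\bar x_t=x_t^\circ-\frac{\xi_t}{2s_t}(e^a+\alpha e^y)\qquad(t\in\mathcal I),\tag{14}$$
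where $x_t^\circ$ is $\mathcal G_t$-measurable.

With probability at least $0.9$, all of the following hold.

1. The vectors $U$, $V-u_ke_0$, $\bar b_t$ for $t\le T$, and $\bar x_t$ for $t\in\mathcal I\cup\{T\}$ have norm at most $T^3$.
2. $|u_k|\ge c\gamma^k$, $|w_{T-1}|\ge c\gamma^k$, and $S_{T,t_*}\le C\gamma^{k/2}$.
3. $\sum_{t=1}^T(\xi_t^2+\bar y_t^2)\le CT$, $\ \sum_{\mathcal T_1\setminus\mathcal I}\xi_t^2\le Ck$, and $\sum_{\mathcal I}\xi_t^2\ge cT$.
4. $\big|\sum_{\mathcal T_1}\bar y_t\xi_t\big|\ge c\alpha T$.

The upper bounds in items 1–3 follow from Markov's inequality; in item 1, the sum of all the squared norms has mean at most $CT^5$. The lower bounds in item 2 follow from the bound on a Gaussian density. For the last claim of item 3, there are at least $T/2$ free times, so Azuma's inequality gives $|\mathcal I|\ge cT$ with high probability, and $\xi$ is independent of $\mathcal I$.

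For item 4, (14) gives
$$\sum_{\mathcal T_1}\bar y_t\xi_t=-\alpha\sum_{\mathcal I}\frac{\xi_t^2}{2s_t}+\sum_{\mathcal I}(e^y)^\top x_t^\circ\,\xi_t+\sum_{t=1}^{k-1}y_t\xi_t+\bar y_{T-1}\xi_{T-1}+\bar y_T\xi_T .$$
The second sum on the right is a martingale in reverse time, and the third is a martingale in forward time. Each has second moment at most $CT$. The last two terms have bounded absolute mean. With high probability, these four terms therefore total at most $C\sqrt T$ in absolute value. The first term is at most $-c\alpha T$ by item 3, and it dominates by (7).

**Step 4: LS fits a substantial part of the noise.** Let $\theta^\top$ be the row of $\hat A_1-A_1$ for the coordinate $e_1^\top a$. Then $\hat\xi=(\theta^\top x_t)_{t\in\mathcal T_1}$ is the orthogonal projection of $\xi=(\xi_t)_{t\in\mathcal T_1}$ onto the span of the regressors. We may assume $|\theta|\le1$, since otherwise the error already exceeds $\epsilon$.

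By (2) and item 1, the matrix $[V,RV,\dots,R^{m-1}V]$ is within $T^5$ of $u_k\operatorname{diag}(d_j)$. Moreover $|u_k|\ge cT^{20}$. So the equations
$$\nu^\top R^jV=e_0^\top R^jU\qquad(0\le j<m)$$
have a solution with $|\nu|\le T^{-14}$. By (12), for $1\le t\le T$,
$$y_t-\alpha\nu^\top b_t=\bar y_t-\alpha\nu^\top\bar b_t .$$
The left side is a linear combination of the regressors, and the right side is within $T^{-11}$ of $\bar y_t$. Projecting $\xi$ onto this single sequence and using items 3 and 4, we obtain
$$|\hat\xi|^2\ge c\alpha^2T.\tag{15}$$

**Step 5: The fit must come from two coordinates.** Put $\vartheta=\theta^\top(e^a+\alpha e^y)$. By (13) and (14), for $t\in\mathcal I$,
$$\hat\xi_t=\xi_t^\circ-\frac{\vartheta\xi_t}{2s_t},\qquad\text{where }\ \xi_t^\circ=S_t\theta^\top o_t+\theta^\top x_t^\circ .$$
Consider the sequences on $\mathcal I$ that equal $S_t$ times an $m$-periodic sequence. They form a space of dimension at most $m$ that depends only on the execution. Let the columns of $O$ be an orthonormal basis of this space, let $X^\circ$ have rows $(x_t^\circ)^\top$, and put $\Psi=[O,X^\circ]$.

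Then $\xi^\circ=O\kappa+X^\circ\theta$ for some $\kappa$. Items 1 and 3 give $|X^\circ|\le T^4$, and so $|\kappa|\le|\xi^\circ|+T^4$.

Row $t$ of $\Psi$ is $\mathcal G_t$-measurable, and $\xi_t$ is independent of $\mathcal G_t$. We can therefore apply Lemma 1 in reverse time, conditionally on the execution, with $\lambda=T^{-8}$ and $\delta=0.1$. The lemma is uniform in the coefficient vector. Outside an event of probability $0.1$, it gives
$$\Big|\sum_{\mathcal I}\xi_t^\circ\xi_t\Big|\le C\sqrt{n\log T}\,(|\xi^\circ|+1).$$

By item 3, $|\xi^\circ|\le|\hat\xi|+C|\vartheta|\sqrt T$. The times outside $\mathcal I$ contribute at most $C\sqrt k\,|\hat\xi|$ to $\langle\hat\xi,\xi\rangle$, and $k\le Cn\log T$. Thus
$$|\hat\xi|^2=\langle\hat\xi,\xi\rangle\le C\sqrt{n\log T}\,\big(|\hat\xi|+|\vartheta|\sqrt T+1\big)+C|\vartheta|T.$$
Since $n\log T\le T$, this implies $|\hat\xi|^2\le Cn\log T+C|\vartheta|T$. Combining with (15) and (7),
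$$|\theta^\top e^a+\alpha\,\theta^\top e^y|\ge c\alpha^2.\tag{16}$$

**Step 6: The outlier rules out the first coordinate.** Both $t_*$ and $T$ belong to $\mathcal T_1$, and $o_{t_*}=o_T$. By (13),
$$w_{T-1}e^a=(x_T-\bar x_T)-S_{T,t_*}(x_{t_*}-\bar x_{t_*}).$$
Multiply by $\theta^\top$, and use $|\hat\xi|\le|\xi|\le C\sqrt T$ with items 1 and 2. This gives
$$|\theta^\top e^a|\le CT^3\gamma^{-k/2}\le CT^{-7}.$$
Since $\alpha^2\ge1/T$, (16) now yields $|\theta^\top e^y|\ge c_0\alpha$, where $c_0$ depends only on $p$.

Choose $C_0=\max\{1,2/c_0\}$. Then $\mathbb Q[|\hat A_1-A_1|>\epsilon]\ge0.8$, and (9) completes the proof. ■

### Proof of Theorem 3

All systems in this proof have $A_2=0$.

For the first bound, use a fair coin and $\Sigma=I$. Compare $A_1=0$ with $A_1=3\epsilon vv^\top$, where $|v|=1$. The Kullback–Leibler divergence of the first law from the second is at most $9\epsilon^2T/2$. The Bretagnolle–Huber inequality $\int\min(d\mathbb P_0,d\mathbb P_1)\ge\frac12e^{-\mathrm{KL}}$ [17, Lemma 2.6] gives the claim.

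For the second bound, let $m=\lfloor n/2\rfloor$, and append a coordinate of pure noise if $n$ is odd. In this proof, set
$$\alpha=C_0\epsilon,\qquad g=\alpha/m,\qquad F=e^gR,\qquad A=\operatorname{diag}(F,F).$$
Here $C_0$ is a large absolute constant, and $\epsilon$ is small enough that $\alpha$ is small. Take $\mathbb P[\phi_t=1]=e^{-2qg}\ge1/2$. We compare the system $(A_1,\Sigma)=(A,I)$ with a mixture of alternatives.

**The alternatives.** For $z$ in the ball $\mathcal B=\{z\in\mathbb R^m:|z|\le m^{-2}\}$, define
$$W=\Big[I,\ -\sum_{j=0}^{m-1}z_jR^j\Big],\qquad H=\sum_{j\ge1}F^{-j}WW^\top(F^{-j})^\top,\qquad J=W^\top H^{-1}W.$$
Then
$$I\preceq WW^\top\preceq2I,\qquad WA=FW,\qquad FHF^\top=H+WW^\top.$$
At $z=0$, the matrix $H$ is diagonal, with entries $d_i^2\sum_{j\ge1}e^{-2gj}d_{i+j}^{-2}\asymp d_i^2/\alpha$. For other $z$, it lies between this matrix and twice this matrix. Hence $|H^{-1}|\asymp|J|\asymp\alpha$.

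The alternative indexed by $z$ has noise covariance $\Sigma_z=(I+J)^{-1}$ and first mode $B_z=\Sigma_zA$. It satisfies $\frac12I\preceq\Sigma_z\preceq I$ and $|B_z|\le|A|\le3$. Since $|A^{-1}|\le2$, for large $C_0$ we have
$$|A-B_z|=|(I+J)^{-1}JA|\ge c\alpha>2\epsilon.\tag{17}$$

**Membership in $\mathcal C$.** We have $W(I+J)=FHF^\top H^{-1}W$. Multiplying on the right by $B_z$ gives $H^{-1}WB_z=(F^{-1})^\top H^{-1}W$. Since $A-B_z=JB_z$, telescoping yields
$$A^t-B_z^t=\sum_{i=1}^tA^{t-i}JB_z^i=\sum_{i=1}^tA^{t-i}W^\top(F^{-i})^\top H^{-1}W.$$
By (2), both $|A^t|$ and $|B_z^t|$ are at most $Cm^3e^{gt}$. Because $A_2=0$, every system considered has $\|\Phi_{r+j,r}\|_q\le Cm^3e^{-gj}$. Thus it is $q$-stable, with $G_q\le Cm^7/\alpha\le(n/\epsilon)^7$.

**Likelihood ratio.** Put $h_z(x)=\exp(-x^\top Jx/2)$. For $\eta\sim\mathcal N(0,I)$, the vector $W(Ax+\eta)$ has law $\mathcal N(FWx,WW^\top)$. A Gaussian integral, together with $H+WW^\top=FHF^\top$, gives
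$$\mathbb Eh_z(Ax+\eta)=|\det F|^{-1}h_z(x)=e^{-\alpha}h_z(x).$$
So multiplying the density of $\mathcal N(Ax,I)$ at $x'$ by $e^\alpha h_z(x')/h_z(x)$ produces a probability density (a Doob transform). Completing the square identifies it as $\mathcal N(B_zx,\Sigma_z)$.

Let $N=T+1$, and condition on $\phi_0=\dots=\phi_T=1$, an event of probability $e^{-2qgN}$. The likelihood ratio of alternative $z$ to $(A,I)$ telescopes to $e^{\alpha N}h_z(x_N)$.

**Overlap.** Under $(A,I)$, we can write $x_N=(F^NU,F^NV)$. Here $U$ and $V$ are independent centered Gaussian vectors with covariance between $I/9$ and $(Cm^2/\alpha)I$. With $\varrho=1/(4m^3)$, the event
$$|U|\le\varrho,\qquad|V-e_0|\le\varrho$$
therefore has probability at least $(\epsilon/n)^{Cn}$.

On this event, $M=[V,RV,\dots,R^{m-1}V]$ is within $1/2$ of $\operatorname{diag}(d_j)$, so its singular values lie in $[1/2,2m]$. Also $Wx_N=F^N(U-Mz)$. Consider the ellipsoid
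$$\{z:|F^N(U-Mz)|\le\varrho\}.$$
Its points satisfy $|z|\le2(1+m)\varrho\le m^{-2}$, so it lies in $\mathcal B$. It fills a fraction at least $(8m^2)^{-m}e^{-\alpha N}$ of $\mathcal B$, and $h_z(x_N)\ge1/2$ on it. Hence the likelihood ratio, averaged over uniform $z\in\mathcal B$, is at least $\frac12(8m^2)^{-m}$.

Let $\mathbb P_A$ be the law of the data under $(A,I)$, and let $\bar{\mathbb P}$ be the mixture law. We have shown that
$$\int\min(d\mathbb P_A,d\bar{\mathbb P})\ge(\epsilon/n)^{Cn}e^{-2qgN}.$$
By (17), an estimate within $\epsilon$ of $A$ fails for every alternative. So the failure probabilities under $\mathbb P_A$ and under the mixture sum to at least this overlap. Since $g\le C\epsilon/n$, the second bound follows. ■

### Proof of Corollaries 1 and 2

On $\mathcal C$, Hoeffding's inequality gives $\mathbb P[T_1<T/4]\le e^{-T/8}$. For any fixed $c'>0$, we have $n\log T\le c'\epsilon^2T+Cn\log(n/\epsilon)$. In either range of Corollary 1 it follows that
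$$\Lambda\le c'\epsilon^2T+C\,\frac nq\log\frac1\delta.$$
Taking $c'$ small and applying Theorem 1 with $\delta/2$ gives both upper bounds.

For the lower bound in (a), apply Theorem 2 to a fair coin at $T=\lfloor cn\log(1/\delta)/(q\epsilon^2)\rfloor$. The assumed range of $\delta$ makes this $T$ admissible, and the failure probability then exceeds $\delta$. For (b), the assumed range makes the factor $(\epsilon/n)^{Cn}$ in Theorem 3 at least $\sqrt\delta$. The two bounds of that theorem then give the two terms.

In Corollary 2, Theorem 2 bounds the exponent from above. For the reverse inequality, the Azuma–Hoeffding inequality gives $\mathbb P[T_1<pT/2]\le e^{-p^2T/2}$. Apply Theorem 1 with $\delta=\exp(-cq\epsilon^2T/n)$. Since $G_q<\infty$, we have $\Lambda=c\epsilon^2T+o(T)$. For small $c$ and all large $T$, the failure probability is therefore at most $\delta+e^{-p^2T/2}$. ■
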